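# Between Weak Subgame Perfection and Subgame Perfection: Deviation Budgets in Games with ω-Regular Boolean Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiplayer turn-based game on a finite graph, a weak subgame perfect equilibrium (weak SPE) resists a player who deviates finitely often, and an SPE resists one who deviates at will. We ask what lies in between. A budget $b$ allows $b(t)+O(1)$ deviations in the first $t$ steps. For ω-regular Boolean objectives, we determine exactly when two budgets yield the same equilibrium payoffs in all games. The classes form a chain: the interval $[0,1]$ with both endpoints doubled and every other rational tripled. Weak SPEs and SPEs are its two ends. Weak SPEs have an immediate successor, shared by all sublinear budgets that tend to infinity. We also settle the constrained existence problem for nine classical objectives, under every budget that tends to infinity and has a rational rate. The complexity is the same for all these budgets, but it can differ from that of weak SPEs. For Explicit Muller objectives it jumps from P-complete to PSPACE-complete, however slowly the budget grows.

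## 1 Introduction

Multiplayer games on graphs model systems whose components pursue their own goals. A standard solution concept is the *subgame perfect equilibrium* (SPE): after no history can a player gain by changing his strategy. *Weak* SPEs [5] only exclude gains obtained through finitely many changes. Brihaye, Bruyère, Goeminne and Raskin [4] characterized their payoffs for ω-regular Boolean objectives, and studied the complexity of finding one whose payoff lies between two thresholds.

The running example of [4] is a weak SPE that is not an SPE. To break it, a player must disobey at every second step, forever. Other weak SPEs are broken by deviations that are as rare as one likes. This suggests a question that appears not to have been asked: *how often must a player be allowed to deviate before a payoff stops being an equilibrium payoff?* Every bound on the number of deviations, as a function of time, defines a solution concept. We classify these concepts by their payoffs.

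**Main contributions.**

- For finite games with ω-regular Boolean objectives, the equilibrium payoffs under a budget $b$ depend only on its *type*. The type consists of the rate $\delta=\liminf b(t)/t$ and, for rational $\delta$, of whether $\liminf(b(t)-\delta t)$ is $-\infty$, finite or $+\infty$. Any two types are separated by a one-player Büchi game, and finite memory always suffices (Theorem 5). Thus budgets growing like $\log\log t$, $\sqrt t$ and $t/\log t$ all give the same payoffs, which in general differ from those of both weak SPEs and SPEs.
- If the objectives depend only on the vertices visited infinitely often, the payoffs of a game with $n$ vertices change only at rates with denominator at most $2n^3$ (Theorem 6).
- We give the exact complexity of the constrained existence problem for all nine objectives of [4], under every budget of rational rate that tends to infinity (Theorem 15 and Table 1). The whole change in complexity occurs at the first step above weak SPEs.

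**Related work and additional contributions.** Deviation steps were introduced in [5], and existence of weak SPEs is studied in [7]. Constrained existence of weak SPEs is P-complete for Büchi objectives [13] and NP-complete for mean-payoff objectives [2]. For SPEs it is NP-complete for Parity objectives [3] and EXPTIME-complete for ω-recognizable preferences [6]. These works concern the two ends of our chain. In controller synthesis, resilience has been measured by the number of disturbances [21] and by their frequency [14], without equilibrium constraints.

Our punishment games add a budget to the negotiation games of [12, 3], and Lemma 8 adapts the reduced plays of [3]. We analyze these games by the recursion of McNaughton and Zielonka [20, 24], with ideas from mean-payoff parity games [9] and energy games [8, 1]. The lower bounds use the clause gadget of Ummels [23] and the QBF game of Hunter and Dawar [15]. As a by-product, for Streett objectives the memory bound of [4] extends to all budgets (Corollary 12).

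**Structure of the paper.** Section 2 defines budgets and their types. Section 3 classifies them. Section 4 treats complexity, and Section 5 concludes.

## 2 Preliminaries

**Multiplayer Boolean games.** A game $\mathcal G$ has a finite set $\Pi$ of players, a finite directed graph $(V,E)$ without dead ends, a partition $(V_i)_{i\in\Pi}$ of $V$, and an ω-regular objective $\mathrm{Obj}_i\subseteq V^\omega$ for each player. We put $n=|V|$. Plays and histories are infinite and finite paths. Player $i$ *wins* a play if it belongs to $\mathrm{Obj}_i$, and the *payoff* of the play is the vector in $\{0,1\}^\Pi$ that indicates its winners. The sets $\mathrm{Occ}(\rho)$ and $\mathrm{Inf}(\rho)$ contain the vertices that $\rho$ visits at least once and infinitely often.

The classical objectives are the following.

- *Reachability* and *Safety*: $\mathrm{Occ}(\rho)$ meets, respectively avoids, a set $F_i$.
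- *Büchi* and *co-Büchi*: the same with $\mathrm{Inf}(\rho)$.
- *Rabin*: for one of the given pairs $(G_j,R_j)$, $\mathrm{Inf}(\rho)$ meets $G_j$ and avoids $R_j$. *Streett* is the complement.
- *Parity*: the largest color seen infinitely often is even.
- *Muller*: the set of colors seen infinitely often belongs to a given list. In *Explicit Muller* objectives, each vertex is its own color.

Büchi, co-Büchi and Parity objectives are special Streett objectives.

An *Inf-game* is a game in which each objective has the form $\mathrm{Inf}(\rho)\in\mathcal F_i$. Every game becomes an Inf-game after a product with deterministic parity automata for its objectives. The product preserves histories, payoffs and the deviations defined below.

**Solution concepts.** A strategy profile $\sigma$ assigns a successor vertex to each history from the initial vertex $v_0$. Its *outcome after* a history $hv$ is the play from $v$ obtained by following $\sigma$. The winners of a play $\rho$ in this subgame are those of $h\rho$. The play $\rho$ *deviates* at time $s$ if $\rho_{s+1}\ne\sigma(h\rho_0\dots\rho_s)$, and the deviation is made by the owner of $\rho_s$. We write $N(t)$ for the number of deviations at times $s<t$.

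**Definition 1 (Budget).** A *budget* is a function $b:\mathbb N\to\mathbb R$ with $0\le b(t)\le t$. A play is *within* $b$ if $N(t)-b(t)$ is bounded above. A profile $\sigma$ is a *$b$-SPE* if, after every history, a player who loses the outcome also loses every play within $b$ in which only he deviates. The set of payoffs of $b$-SPEs from $v_0$ is $\mathrm{Pay}_b(\mathcal G,v_0)$.

The budget $b=0$ gives weak SPEs, and $b(t)=t$ gives SPEs. Every SPE is a $b$-SPE, and every $b$-SPE is a weak SPE.

**Example 2.** A single player wants to stay forever in a vertex that has a loop and an edge to a sink. Let $\sigma$ move to the sink exactly when the time is a square. Staying then costs $\sqrt t+O(1)$ deviations. So $\sigma$ is a $b$-SPE for $b(t)=\ln(1+t)$ but not for $b(t)=\sqrt t$. These two budgets define different sets of profiles. We will see that they define the same payoffs.

**Definition 3 (Type).** The *rate* of $b$ is $\delta=\liminf b(t)/t$. If $\delta$ is irrational, the *type* $\tau(b)$ is $\delta$. Otherwise it is $\delta^-$, $\delta^=$ or $\delta^+$, according as $\liminf (b(t)-\delta t)$ is $-\infty$, finite or $+\infty$. Types are ordered by rate, and then by $\delta^-<\delta^=<\delta^+$.

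The symbols $0^-$ and $1^+$ do not occur. All others do, as shown by $\delta t$ and $\delta t\pm\sqrt t$ truncated to $[0,t]$. Weak SPEs have type $0^=$ and SPEs have type $1^=$. We have $\tau(b)\ge0^+$ if and only if $b(t)\to\infty$.

**Constraint problem.** Theorem 5 justifies specifying a budget by its type.

**Definition 4.** The *constraint problem* asks, given $(\mathcal G,v_0)$, thresholds $\underline p,\overline p\in\{0,1\}^\Pi$ and a type $\tau$ with rational rate written in binary, whether some $p\in\mathrm{Pay}_b(\mathcal G,v_0)$ satisfies $\underline p\le p\le\overline p$, where $\tau(b)=\tau$.

| Objectives | $\tau=0^=$ [4, 13] | every $\tau\ge 0^+$ of rational rate |
|---|---|---|
| Büchi | P | P |
| co-Büchi, Parity, Streett | NP | NP |
| Rabin | NP | $\Pi_2^p$ |
| Explicit Muller | P | PSPACE |
| Muller | NP | PSPACE |
| Reachability, Safety | PSPACE | PSPACE |

*Table 1. The constraint problem is complete for the indicated class.*

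**Known results.** Besides Borel determinacy [19], we use four facts. The last three concern two-player zero-sum games on finite edge-labeled graphs.

- **(F1)** [22] Every game with ω-regular Boolean objectives has an SPE from each vertex.
- **(F2)** [18] Suppose that a player's condition is prefix-independent and contains every interleaving of any two of its words. Then his opponent has a positional strategy that wins from every node where the player has no winning strategy.
- **(F3)** [10] In a weighted game, either Max has a positional strategy under which all cycles have positive weight, or Min has a positional strategy and a starting node from which all reachable cycles have weight at most $0$.
- **(F4)** [16] A player with a Rabin condition wins positionally on his winning region.

## 3 Characterization

This section proves the following two theorems.

**Theorem 5 (Classification).** *For budgets $b$ and $b'$, the following are equivalent:*

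1. *$\tau(b)\le\tau(b')$;*
2. *$\mathrm{Pay}_{b'}\subseteq\mathrm{Pay}_b$ in every game with ω-regular Boolean objectives;*
3. *$\mathrm{Pay}_{b'}\subseteq\mathrm{Pay}_b$ in every one-player Büchi game.*

*Moreover, every payoff in $\mathrm{Pay}_b$ is that of a finite-memory $b$-SPE.*

**Theorem 6 (Critical rates).** *In an Inf-game with $n$ vertices, let $p$ be the payoff of a weak SPE but of no SPE. There are a fraction $r$ with denominator at most $2n^3$ and a type $\theta\in\{r^=,r^+\}$ such that $p\in\mathrm{Pay}_b$ if and only if $\tau(b)<\theta$.*

By the product construction, we may assume throughout this section that $\mathcal G$ is an Inf-game.

**Budgets in finite graphs.** We record deviations as a sequence of bits, so that $N(t)$ is the sum of the first $t$ bits. For a budget $b$ of rate $\delta$, let $\mathcal D_b$ be the set of sequences such that

- $\limsup N(t)/t<\delta$, if $\delta$ is irrational or $\tau(b)=\delta^-$;
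- $N(t)\le\delta t+O(1)$, if $\tau(b)=\delta^=$;
- $N(t)\le\delta t+O(g(t))$, if $\tau(b)=\delta^+$.

In the last case we fix a nondecreasing unbounded $g\ge1$ with $g(t+1)\le g(t)+1$ and $g(t)=o(b(t)-\delta t)$. It exists because $b(t)-\delta t\to\infty$.

Every sequence of $\mathcal D_b$ is within $b$, and $\mathcal D_b$ is prefix-independent. It is also closed under interleaving. Indeed, a prefix of an interleaving satisfies $N(t)=N_1(t_1)+N_2(t_2)$ with $t_1+t_2=t$, and $g$ is nondecreasing.

Consider a finite graph whose edges carry bits. A *component* is the edge set of a nonempty closed walk. The component of an infinite path is the set of edges it uses infinitely often. Let $r$ be the least mean of a cycle in a component $K$. The *type* of $K$ is $r^=$ if all its cycles have mean $r$, and $r^+$ otherwise.

**Lemma 7.** *Let $K$ be a component with least cycle mean $r$.*

*(a) A path with component $K$, preceded by any finite sequence of bits, satisfies $N(t)\ge rt-O(1)$. If it is within $b$, then $K$ has type at most $\tau(b)$.*

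*(b) If $K$ has type at most $\tau(b)$, some path with component $K$ has its bits in $\mathcal D_b$.*

*Proof.* (a) Weight each edge by its bit minus $r$. No cycle of $K$ is negative, so adding the differences of a potential makes all weights in $K$ nonnegative. Hence $N(t)-rt$ is bounded below. If $K$ has type $r^+$, some modified weight is positive. That edge is used infinitely often, so $N(t)-rt\to\infty$. If the path is within $b$, the same conclusions hold for $b(t)-rt$, which gives the inequality between types.

(b) Take a closed walk $c$ with edge set $K$ and a cycle $z$ of mean $r$, based at the same node. For type $r^=$, the path $c^\omega$ has $N(t)=rt+O(1)$. For type $r^+$, the path $cz^{k_1}cz^{k_2}\cdots$ has $N(t)\le rt+O(j(t))$, where $j(t)$ counts the copies of $c$ begun by time $t$. Let the $k_j$ grow so fast that $j(t)=o(t)$ and, if $\tau(b)=r^+$, that $j(t)\le g(t)$. In each case the bits lie in $\mathcal D_b$. ∎

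**Punishment games.** A lasso $hc^\omega$ that visits $m$ distinct vertices is *short* if the words $h$ and $c$ each have length at most $m^2$.

**Lemma 8.** *For every play $\pi$ there is a short lasso $\pi'$ with the same first vertex and the same sets $\mathrm{Occ}$ and $\mathrm{Inf}$, such that for every $t'$ some $t\ge t'$ satisfies*
$$\pi_t=\pi'_{t'}\quad\text{and}\quad\{\pi_0,\dots,\pi_t\}=\{\pi'_0,\dots,\pi'_{t'}\}.$$

*Proof.* Let $m=|\mathrm{Occ}(\pi)|$. Choose a time $s$ by which all of $\mathrm{Occ}(\pi)$ has been seen, and from which $\pi$ stays in $\mathrm{Inf}(\pi)$. The pairs $(\pi_t,\{\pi_0,\dots,\pi_t\})$ take at most $m^2$ values. Erasing loops from their sequence for $t\le s$ gives a path $h\pi_s$. Let $c$ be a closed walk from $\pi_s$ through exactly $\mathrm{Inf}(\pi)$, of length at most $m^2$, and put $\pi'=hc^\omega$. A position in $h$ is matched with its original position. A position in $c^\omega$ is matched with any late enough occurrence of its vertex. ∎

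Let $Z\subseteq\Pi\times V$. We read $(i,v)\in Z$ as "player $i$ can be punished from $v$". A play is *$Z$-consistent* if, whenever it visits a vertex of a player $j$ who loses it, every successor $u$ of that vertex satisfies $(j,u)\in Z$. Lemma 8 preserves consistency and payoffs.

**Definition 9.** The *punishment game* $\Gamma_i(Z)$ is played in rounds. At position $v$, Prover proposes a short $Z$-consistent lasso $\pi$ from $v$ that $i$ loses. Challenger chooses a time $t$ with $\pi_t\in V_i$ and any successor $u$ of $\pi_t$, which is the next position. The round produces the vertices $\pi_0\dots\pi_t$ and the bits $0^t1$.

A player who cannot move loses. Challenger wins an infinite play *under* $b$ if its vertices form a play of $\mathrm{Obj}_i$ and its bits are within $b$. The set $Z$ is *$b$-stable* if Prover wins $\Gamma_i(Z)$ under $b$ from $v$ for all $(i,v)\in Z$.

Enlarging $Z$ helps Prover, so there is a greatest $b$-stable set $Z_b$.

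The game $\Gamma_i(Z)$ can be played on a finite graph in which Challenger walks along the proposed lasso, each step being labeled by a vertex and a bit. If he walks forever, he loses, because $i$ loses the lasso. A finite-memory strategy of Prover then yields a finite graph of the remaining plays. A component of that graph is *profitable* if its set of vertex labels belongs to $\mathcal F_i$.

**Lemma 10.** *From each position of $\Gamma_i(Z)$, one of the following holds.*

1. *Challenger can win while producing bits in $\mathcal D_b$.*
2. *Prover has a finite-memory strategy that always has a proposal, and under which no profitable component of type at most $\tau(b)$ is reachable.*

*In case 2, this strategy wins under every budget of type at most $\tau(b)$. For a Streett objective, one positional strategy serves for all positions in case 2.*

*Proof.* Give Challenger the condition "$\mathrm{Obj}_i$ and $\mathcal D_b$", and replace dead ends by suitable sinks. Streett conditions are prefix-independent and closed under interleaving. So (F2) applies directly if $\mathrm{Obj}_i$ is Streett. In general it applies after a product with a deterministic parity automaton for $\mathrm{Obj}_i$. Proposal edges carry a neutral letter, which the condition erases; this preserves both hypotheses.

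Where case 1 fails, Prover therefore wins with finite memory. By Lemma 7(b), his strategy satisfies case 2. By Lemma 7(a), it wins under every budget of type at most $\tau(b)$. ∎

Thus the winner of $\Gamma_i(Z)$ depends only on the type, and monotonically so.

**Proposition 11.** *The following are equivalent:*

1. *$p\in\mathrm{Pay}_b(\mathcal G,v_0)$;*
2. *some short $Z_b$-consistent lasso from $v_0$ has payoff $p$;*
3. *some finite-memory $b$-SPE from $v_0$ has payoff $p$.*

*Proof.* $(1\Rightarrow2)$ Let $\sigma$ be a $b$-SPE with payoff $p$. Let $Z$ contain $(i,v)$ if $i$ loses the outcome after some history $hv$. A player who loses an outcome still loses after finitely many deviations of his own. So all outcomes of $\sigma$ are $Z$-consistent. By Lemma 8, it suffices to show that $Z$ is $b$-stable.

Suppose that $i$ loses after $hv$, and that Challenger wins $\Gamma_i(Z)$ from $v$. We build a play after $hv$ round by round. The current outcome $\pi$ is $Z$-consistent and lost by $i$. Propose its shortening $\pi'$ to Challenger, who answers $(t',u)$. Player $i$ follows $\pi$ up to the matching time $t\ge t'$ and moves to $u$. The new outcome is again lost by $i$, and we repeat.

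Each real round visits the same vertices as the simulated round and is at least as long. It has at most one deviation, at its last step. The real play therefore has the same set $\mathrm{Inf}$ as the simulated play, and its $N(t)$ is no larger. So it is within $b$ and won by $i$, a contradiction.

$(2\Rightarrow3)$ By (F1) and the previous implication, every vertex has a short $Z_b$-consistent lasso. Fix one as its *default*. The profile starts with the lasso given in (2), and always follows a current lasso. When player $j$ deviates to $u$, the lasso is replaced as follows.

- If $j$ is already being punished, use the next proposal of Prover's strategy.
- Otherwise, if $(j,u)\in Z_b$, start punishing $j$, with the strategy of Lemma 10 in $\Gamma_j(Z_b)$ from $u$.
- Otherwise, punish nobody and use the default lasso of $u$.

This profile has finite memory. Suppose that $j$ loses the current lasso and is the only player to deviate from now on. By consistency, he is punished from his first deviation onward. If he wins the play, its component in the graph of Prover's strategy is profitable, so its type exceeds $\tau(b)$. By Lemma 7(a), the play is not within $b$.

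$(3\Rightarrow1)$ is immediate. ∎

When Prover is positional, the profile uses $O(|\Pi|\,n)$ short lassoes, as do the symbolic witnesses of [4].

**Corollary 12.** *For Streett objectives and every budget $b$, each payoff in $\mathrm{Pay}_b$ is that of a $b$-SPE with $O(|\Pi|\,n^3)$ memory states.*

*Proof of Theorem 5.* If $\tau(b)\le\tau(b')$, then $Z_{b'}\subseteq Z_b$ by Lemma 10. Proposition 11 gives $(1\Rightarrow2)$ and the claim on memory. The implication $(2\Rightarrow3)$ is trivial.

For $(3\Rightarrow1)$, suppose $\tau(b')<\tau(b)$. There is a type $\theta\ne0^=$ of the form $r^=$ or $r^+$ with $\tau(b')<\theta\le\tau(b)$. It suffices to give a one-player Büchi game in which $0$ is an equilibrium payoff exactly for the types below $\theta$.

*Case $r=k/m>0$.* Take a cycle of length $m$ through $v_0$. Give $k$ of its vertices, including $v_0$, an edge to a losing sink $\bot$. For $\theta=r^=$, the Büchi set is $\{v_0\}$. For $\theta=r^+$, add a vertex $f$ with edges $v_0\to f$, $f\to v_0$ and $f\to\bot$, and take the Büchi set $\{f\}$.

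Let $\sigma$ move to $\bot$ whenever possible, and give the bit $1$ to the edges it does not prescribe. The least type of a profitable component is $\theta$. By Lemma 7(a), $\sigma$ is an equilibrium for all smaller types. For a budget of type at least $\theta$, Lemma 7(b) gives a winning play within the budget. Against any other profile, this play deviates only at branching vertices, where it also deviates from $\sigma$. So no profile with payoff $0$ is an equilibrium.

*Case $\theta=0^+$.* Take edges $v_0\to v_0$, $v_0\to f$ and $f\to v_0$, with Büchi set $\{f\}$. Staying in $v_0$ is a weak SPE with payoff $0$. In any weak SPE with payoff $0$, all outcomes end in $v_0^\omega$. The player can thus repeatedly wait as long as he likes and then deviate once to $f$. This wins within any budget that tends to infinity. ∎

**Critical rates.** In $\Gamma_i(Z)$, a choice of Challenger amounts to an *option* $(S,d,x)$. Here $S=\{\pi_0,\dots,\pi_t\}$, the *duration* is $d=t+1$, and $x$ is the next position.

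The next lemma holds for any game played with proposals and such options. Challenger wants the set of vertices that occur in infinitely many sets $S$ to lie in $\mathcal F_i$. He may also have to meet a prefix-independent Borel *side condition* on the durations.

Let $C\subseteq V$, and let $T$ be a *target*, that is, a set of pairs $(S,x)$. Consider the variant in which Challenger wins at once by taking an option with $(S,x)\in T$, and may otherwise take only options with $S\subseteq C$. Let $\mathrm{Win}(C,T)$ be his winning region. For $a\in C$ and a set $X$ of positions, put
$$T_a(X)=T\cup\{(S,x): a\in S\subseteq C,\ x\in X\},\qquad \Phi_a(X)=\mathrm{Win}(C\setminus\{a\},T_a(X)).$$

**Lemma 13** (after [20, 24]). *Let $C\neq\emptyset$ and $W=\mathrm{Win}(C,T)$.*

*(a) $\Phi_a(W)=W$ for all $a\in C$.*

*(b) If $C\notin\mathcal F_i$ and $\Phi_a(X)\subseteq X$ for all $a\in C$, then $W\subseteq X$.*

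*(c) If $C\in\mathcal F_i$, there is no side condition, and $X\subseteq\Phi_a(X)$ for all $a\in C$, then $X\subseteq W$.*

*Proof.* (a) A winning strategy stays in $W$ until it reaches $T$. Conversely, Challenger can switch to a winning strategy on entering $W$.

(c) Challenger runs cyclically through the elements $a\in C$. In *phase* $a$ he plays his strategy for $\Phi_a(X)$ until it takes an option containing $a$, which reaches $T$ or returns to $X$. An infinite phase is winning. If there are infinitely many phases, exactly the vertices of $C$ recur.

(b) By determinacy, Prover can play in the same way outside $X$. ∎

**Proposition 14.** *Let $r<r'$ be consecutive among the fractions in $[0,1]$ with denominator at most $2n^3$. From each position, $\Gamma_i(Z)$ has the same winner for all types from $r^+$ to $r'^-$.*

*Proof.* For rational $\eta\in(0,1]$, let $Q_\eta$ be the side condition that the partial sums of $\eta d-1$ over the rounds are unbounded above. Write $\mathrm{Win}_\eta$ and $\Phi_a^\eta$ for the corresponding regions. Challenger wins at type $\eta^-$ if and only if he wins with side condition $Q_\eta$. Indeed, case 1 of Lemma 10 gives $Q_\eta$. In case 2, all plays of $\mathrm{Obj}_i$ satisfy $N(t)\ge\eta t-O(1)$, by Lemma 7(a).

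Suppose that Prover wins at type $r^+$. Under his strategy from Lemma 10, the finitely many reachable profitable components have least cycle mean above $r$. So he wins at type $\eta^-$ for some rational $\eta\in(r,r')$. It remains to prove
$$\mathrm{Win}_{r'}(C,T)\subseteq\mathrm{Win}_\eta(C,T)\quad\text{for all }C,T.$$
We use induction on $|C|$. For $C=\emptyset$, the side condition plays no role.

If $C\notin\mathcal F_i$, let $X=\mathrm{Win}_\eta(C,T)$. By induction and Lemma 13(a), $\Phi_a^{r'}(X)\subseteq\Phi_a^\eta(X)=X$. Lemma 13(b) concludes.

If $C\in\mathcal F_i$, let $X=\mathrm{Win}_{r'}(C,T)$. Then $X\subseteq\Phi^\eta_a(X)$ for the same reasons. Form a finite weighted game on the positions of $X$ and their proposals, keeping the options with $S\subseteq C$ that lead to $X$. Call an option *long* if $d>2n^2$. Long options have weight $n$, other options have weight $r'd-1$, and proposals have weight $0$. Options in $T$, and positions without proposals, lead to a sink with a positive loop.

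Every simple cycle through a long option is positive, since it has at most $n$ options. If Prover could make all reachable cycles nonpositive, plays would avoid the sink, use finitely many long options and violate $Q_{r'}$. This contradicts the definition of $X$. By (F3), Challenger has a positional strategy under which all cycles are positive.

Consider a simple cycle of this strategy with $k$ options, none long, of total duration $\lambda\le2n^3$. It satisfies $k/\lambda<r'$, hence $k/\lambda\le r<\eta$. A long option lies beyond the first turn of its lasso, so Challenger can delay it until $\eta d-1\ge n$ without changing $S$ or $x$. He thus has a *recharging* strategy: unless it wins in finite time, it stays in $X$, keeps $S\subseteq C$, and drives the sum of $\eta d-1$ to infinity.

Now he plays as in Lemma 13(c), but after the $j$-th phase he recharges until the total sum exceeds $j$. This ensures $Q_\eta$ as well. ∎

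*Proof of Theorem 6.* The types split into finitely many singletons $\{r^=\}$ and intervals $[r^+,r'^-]$ as above. By Propositions 11 and 14, $\mathrm{Pay}_b$ is constant on each piece, and by Theorem 5 it is nonincreasing. Take for $\theta$ the least element of the first piece on which $p$ is absent. ∎

## 4 Complexity of the constraint problem

**Theorem 15.** *For types $\tau\ge0^+$ of rational rate, the constraint problem is*

- *P-complete for Büchi objectives;*
- *NP-complete for co-Büchi, Parity and Streett objectives;*
- *$\Pi_2^p$-complete for Rabin objectives;*
- *PSPACE-complete for Explicit Muller, Muller, Reachability and Safety objectives.*

*The upper bounds hold with $\tau$ in the input. The lower bounds hold for every fixed budget that tends to infinity, with five players in the case of Explicit Muller and Muller objectives.*

For Reachability, weak SPEs and SPEs coincide and the problem is PSPACE-complete [4], so nothing remains to prove.

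**Replacing the budget by a counter.** In an Inf-game, we may assume that $\tau=\eta^=$, where $\eta\in(0,1]$ has denominator $q\le4n^3$. Indeed, by Proposition 14, a type in $[r^+,r'^-]$ can be replaced by $\eta^=$ with $\eta$ the mediant of $r$ and $r'$.

The *credit game* has positions $(v,e)$ with $e\in\frac1q\mathbb N$, the proposals of $\Gamma_i(Z)$, and no side condition. An option $(S,d,u)$ lets Challenger move to any $(u,e')$ with $0\le e'\le e+\eta d-1$. The game *capped at* $M$ also requires all credits to be at most $M$.

**Lemma 16.** *Challenger wins $\Gamma_i(Z)$ from $v$ at type $\eta^=$ if and only if he wins the credit game capped at $n^3$ from $(v,n^3)$.*

*Proof.* Let $B\in\frac1q\mathbb N$. A set of positions is *$B$-bounded* if it is upward closed in the credit and contains $(v,B)$ whenever it contains some $(v,e)$. A target $T$ is $B$-bounded if each set $\{x:(S,x)\in T\}$ is. Below, $\mathrm{Win}$ refers to the uncapped credit game.

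*Step 1: if $T$ is $B$-bounded, then $\mathrm{Win}(C,T)$ is $(B+n)$-bounded.*

Upward closure is clear. Let $c(u)$ be the least winning credit at $u$, and suppose $B+n<c(v)<\infty$. For some $m\in\{B,B+1,\dots,B+n-1\}$, no value of $c$ lies in $(m,m+1]$. From $(v,c(v)-1/q)$, Challenger imitates a winning strategy from $(v,c(v))$, with $1/q$ less credit.

While the current vertex has $c>m+1$, his real credit is at least $m+1$. Suppose the imitated option belongs to $T$, or leads to a vertex with $c\le m$. A round costs at most $1$, so he can take this option with new credit $m$, and he wins. If this never happens, the imitation itself wins. This contradicts the minimality of $c(v)$.

*Step 2: if $T$ is $B$-bounded and $M\ge B+|C|n^2$, every position of $\mathrm{Win}(C,T)$ with credit at most $M$ remains winning under the cap $M$.*

We use induction on $|C|$. For $C=\emptyset$, replace the new credit $e'$ by $\min(e',B)$.

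If $C\in\mathcal F_i$, then $W=\mathrm{Win}(C,T)$ and the targets $T_a(W)$ are $(B+n)$-bounded. Apply Lemma 13(a), then the induction hypothesis, and then Lemma 13(c) in the capped game.

If $C\notin\mathcal F_i$, put $X_0=\emptyset$ and $X_{j+1}=\bigcup_a\Phi_a(X_j)$. This increasing sequence of upward closed sets stabilizes, and its limit contains $W$ by Lemma 13(b). Let $B_j\ge B$ be least such that $X_j$ is $B_j$-bounded. Step 1 gives $B_{j+1}\le B_j+n$. Moreover $B_{j+1}\le B_j$ unless a new vertex appears in $X_{j+1}$. Hence $B_j\le B+n^2$ for all $j$, and the induction hypothesis applies to each $\Phi_a(X_j)$. By induction on $j$ and Lemma 13(a) in the capped game, all positions of $X_j$ with credit at most $M$ are winning there.

*Step 3: conclusion.*

Take $C=V$, $T=\emptyset$ and $B=0$. By Steps 1 and 2, Challenger wins the capped game from $(v,n^3)$ if and only if $c(v)$ is finite, and finite values of $c$ are at most $n$. If $c(v)$ is finite, he wins with $N(t)\le\eta t+c(v)$.

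If $c(v)=\infty$, Prover plays his winning strategy from $(v,n+1)$, as if Challenger always kept all his credit. When the credit first drops below $n+1$, it is still at least $n$, so the current vertex $u$ has $c(u)=\infty$. Prover then restarts from $(u,n+1)$. With finitely many restarts, Challenger does not achieve $\mathrm{Obj}_i$. Between consecutive restarts, $N(t)-\eta t$ grows by at least $1/q$. So with infinitely many restarts, he exceeds the budget. ∎

**Upper bounds.** The capped game has polynomially many positions. Each proposal offers polynomially many pairs $(S,x)$, computable in polynomial time, because durations beyond $(n^3+1)/\eta$ bring no further credit.

We compute $Z_b$ by starting from $Z=\Pi\times V$ and deleting $(i,v)$ whenever Challenger wins $\Gamma_i(Z)$ from $v$. We then test condition 2 of Proposition 11 against the thresholds.

*Muller and Explicit Muller.* By Lemma 13, in the capped game $\mathrm{Win}(C,T)$ is the greatest fixpoint of $\bigcap_a\Phi_a$ if $C\in\mathcal F_i$, and the least fixpoint of $\bigcup_a\Phi_a$ otherwise. The recursion has depth $n$, and the current target is described by the triples $(C,a,X)$ on the stack. For $C=\emptyset$, we enumerate the short lassoes. This takes polynomial space.

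*Streett, Parity and co-Büchi.* Guess $Z$ and a short $Z$-consistent lasso from $v_0$ that meets the thresholds. Prover has a Rabin condition in each capped game. By (F4), stability of $Z$ is certified by one proposal for each position of his winning regions. Checking this certificate is Streett emptiness in a graph of polynomial size, which is in P [11].

*Rabin.* We use Rabin measures [17] in the following form. A *ranking* of a set $X$ of positions, for a set $J$ of pairs, is an ordered partition of $X$. Each block either is bare, or carries a pair $j\in J$ and a ranking of the block for $J\setminus\{j\}$. Rankings have polynomial size. A ranking *admits* a move from $x$ to $x'$ with vertex set $S$ in two cases:

- $x'$ lies in an earlier block than $x$;
- both lie in a block carrying $j$, the set $S$ avoids $R_j$, and either $S$ meets $G_j$ or the inner ranking admits the move.

An infinite path of admitted moves eventually stays in one block. By induction, it satisfies some pair of $J$.

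Conversely, suppose that all infinite paths in a set of moves satisfy some pair of $J$. Then some ranking admits all these moves. To build it, take the strongly connected components as blocks, in reverse topological order. In a block with internal moves, a path using all of them infinitely often satisfies some pair $j$, so they all avoid $R_j$. Delete those that meet $G_j$, and recurse.

By (F4), Challenger therefore wins from $x$ if and only if some $X\ni x$ has a ranking such that every proposal at every position of $X$ offers an admitted move. For a given ranking, this is a coNP condition.

A negative instance is certified by a sequence of deletions from $\Pi\times V$, each with its ranking, such that no short lasso from $v_0$ consistent with the final set meets the thresholds. All checks are in coNP, so the problem is in $\Pi_2^p$.

*Büchi.* First, one can decide in polynomial time whether some $Z$-consistent play has prescribed winners and losers, by the method of [23]. Let $O_j$ contain the vertices of $V_j$ that have a successor $u$ with $(j,u)\notin Z$. Add the initial vertex to $O_j$ if $j$ must win. A play that visits $O_j$ must visit $F_j$ infinitely often.

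Call the vertex set of a closed walk *admissible* if it avoids $F_j$ for all prescribed losers $j$, and meets $F_j$ whenever it meets $O_j$. To find the maximal admissible sets, delete the losers' sets $F_j$. Then repeatedly delete $O_j$ from each strongly connected component that misses $F_j$. Enlarging an admissible set only adds winners. So the play exists if and only if some maximal admissible set $A$ is reachable, in the original graph, while avoiding every $O_j$ with $A\cap F_j=\emptyset$.

The capped game is a Büchi game. The usual double fixpoint solves it with polynomially many tests of this form: does some proposal at $x$ offer no option in $T$? Membership of $(S,x')$ in $T$ depends only on $x'$ and on whether $S$ meets $F_i$.

For such a test, extend the graph with a flag for a visit to $F_i$ and a clock that stops at $\lceil(n^3+1)/\eta\rceil$. Delete the nodes that offer an option in $T$. Then search for a $Z$-consistent play lost by $i$, with the sets $O_j$ and $F_j$ inherited from $\mathcal G$. By Lemma 8, any such play can be shortened without creating new options. The problem is thus in P.

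*Safety.* Record in each vertex the set $I$ of players who have already lost. This gives a co-Büchi game with one *layer* for each $I$. A play visits at most $n(|\Pi|+1)$ of its vertices, so short lassoes have polynomial length.

Suppose $Z_b$ is known on the layers strictly above $I$. Its part on layer $I$ is the union of all sets $Y$ of pairs in that layer that admit short lassoes $\rho_{i,v}$ from $v$, for $(i,v)\in Y$, with two properties:

- $\rho_{i,v}$ is lost by $i$, and is consistent with the union of $Y$ and the known part of $Z_b$;
- for each $i$, the graph formed by his lassoes and Challenger's moves into layer $I$ has no profitable component of type at most $\tau$.

Necessity follows from the positional case of Lemma 10. For sufficiency, consistency ensures that Challenger's moves into higher layers land in $Z_b$, so $Y\cup Z_b$ is stable. We enumerate these objects in polynomial space, and recompute membership in higher layers when needed. The recursion has depth at most $|\Pi|+1$, so the problem is in PSPACE.

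**Lower bounds.** Two cases only need graphs that are acyclic apart from their sinks. In a zero-sum game on such a graph, every weak SPE gives the minimax payoff. So the monotone circuit value problem reduces to the Büchi case.

For Safety we encode a quantified CNF formula, following the idea of [4]. Player 0, who always wins, chooses the existential literals, and player 1 chooses the universal ones. Choosing a literal $\ell$ makes a further player $\ell$ lose. Then player 1 picks a clause, player 0 picks a literal $\ell$ in it, and player $\ell$ chooses between two sinks. One is safe for everyone, and the other only for player 0.

If the formula is true, player 0 can always pick a literal whose player has already lost and is willing to choose the second sink. This gives an SPE lost by player 1. If it is false, player 1 can force a literal whose player has not lost and must choose the first sink. Then player 1 wins in every weak SPE.

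The remaining reductions share a scheme. Fix a budget $b$ with $b(t)\to\infty$. Player 0 has a constant payoff. We ask for a $b$-SPE from a vertex $w$ that player 1 loses. All other players are *guards*. A sink $\top$ is won by player 1 and all guards. Each vertex of a guard has one listed successor and an additional edge to $\top$. We use three observations.

- **(G1)** In such a $b$-SPE, consider a history in which only player 1 has deviated. The outcome after it is lost by player 1, so it avoids $\top$. It is won by every guard who owns one of its vertices, since he could move to $\top$.
- **(G2)** Suppose that all these outcomes from $w$ equal $(ww')^\omega$, and that player 1 can win by returning to $w$ forever, with a bounded number of deviations between returns. Then he can win within $b$, by waiting long enough in this loop at each return.
- **(G3)** Suppose that in some profile guards never move to $\top$. Suppose also that, after every history that avoids $\top$ and has no deviation of player 0, player 1 cannot win by deviating alone and each guard who owns a vertex of the outcome wins it. Switching to any SPE after a deviation of player 0, by (F1), then gives an SPE lost by player 1.

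*Rabin, co-Büchi, Parity and Streett.* Let $\Psi=\forall x_1\dots x_m\exists \vec y\,\varphi$, where $\varphi$ has nonempty clauses $C_1,\dots,C_k$. There is a guard $g$, and a guard for each literal. In the table, $1\le s\le m$, $q_{m+1}=C_1$ and $C_{k+1}=C_1$.

| Vertex | Owner | Successors |
|---|---|---|
| $w$ | $g$ | $w'$ |
| $w'$ | 1 | $w,\ q_1$ |
| $q_s$ | 0 | $[x_s],\ [\bar x_s]$ |
| $[\ell]$, for $\ell\in\{x_s,\bar x_s\}$ | $\ell$ | $[\ell]'$ |
| $[\ell]'$, for $\ell\in\{x_s,\bar x_s\}$ | 1 | $q_{s+1},\ e_{\bar\ell}$ |
| $e_\ell$, for $\ell\in\{x_s,\bar x_s\}$ | 0 | $w$ |
| $C_j$ | 0 | $(j,\ell)$ for $\ell\in C_j$ |
| $(j,\ell)$ | $\ell$ | $C_{j+1}$ |

Guard $g$ wins if $\mathrm{Inf}\subseteq\{w,w',\top\}$. Guard $\ell$ wins if $w$ and all vertices $(j,\bar\ell)$ are visited finitely often. Player 1 has the Rabin pairs $(\{\top\},\emptyset)$ and $(\{e_\ell\},\{e_{\bar\ell}\})$.

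Suppose $\Psi$ is true. Player 0 maintains an assignment of $x_1,\dots,x_m$, making $\ell$ true whenever $e_\ell$ is visited. He fixes a model of $\varphi$ extending each assignment, and always chooses literals that are true in the current model. Player 1 is told to choose $w$ at $w'$, and $q_{s+1}$ at $[\ell]'$. Every guard on an outcome wins it. However player 1 deviates, visits to $e_\ell$ and $e_{\bar\ell}$ alternate, so he loses. Thus (G3) applies.

Suppose that an assignment $\alpha$ extends to no model, and that the required $b$-SPE exists. By (G1), an outcome from $w$ ends in the loop $ww'$. It is lost by all literal guards, so it never reaches $q_1$ and equals $(ww')^\omega$. An outcome from $q_1$ meets a literal guard, so it cannot reach $w$.

Such an outcome therefore chooses an assignment and then cycles through the clauses. Since its guards win, this assignment is consistent with the literals that recur in the cycle, and these are consistent with each other. So it extends to a model, and differs from $\alpha$. Player 1 can thus deviate to some $e_\ell$ with $\ell$ true in $\alpha$, and return to $w$. Repeating this wins, and (G2) gives a contradiction.

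This proves $\Pi_2^p$-hardness for Rabin objectives. For $m=0$ all objectives are co-Büchi, which proves the three NP-hardness claims.

*Explicit Muller and Muller.* Let $\Psi=Q_mx_m\dots Q_1x_1\,\varphi$, where $\varphi$ is a disjunction of nonempty terms $D_1,\dots,D_k$. Put $D_{k+1}=D_1$. There are three guards.

| Vertex | Owner | Successors |
|---|---|---|
| $w$ | $g_1$ | $w'$ |
| $w'$ | 1 | $w,\ D_1,\dots,D_k$ |
| $D_j$ | 0 | $u_j$ and the literals of $D_j$ |
| $u_j$ | $g_2$ | $u'_j$ |
| $u'_j$ | 1 | $D_{j+1},\ w$ |
| $x_s,\ \bar x_s$ | 1 | $x_{s-1},\ \bar x_{s-1}$ (only $z$ if $s=1$) |
| $z$ | $g_3$ | $z'$ |
| $z'$ | 1 | $z,\ u_1$ |

The three *loops* are $L_1=\{w,w'\}$, $L_2=\{D_j,u_j,u'_j:j\le k\}$ and $L_3=\{z,z'\}$. Guard $g_j$ has the list $\{L_j,\{\top\}\}$, and player 0 has the empty list.

Call a set of literals *good* if, for some $s$, it consists of all literals of $x_1,\dots,x_{s-1}$ together with

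- both literals of $x_s$, if $x_s$ is universal;
- exactly one literal of $x_s$, if $x_s$ is existential.

The list of player 1 consists of $\{\top\}$, of $L_1\cup L_2$, and of $L_1\cup L_2\cup L_3\cup\Lambda$ for each of the at most $2m$ good sets $\Lambda$.

An *answer* is a move of player 0 to a literal. In a play with infinitely many answers, the *top variable* is the variable of largest index that is answered infinitely often. From some point on, its literals are visited only as answers, and no higher literal is visited.

Suppose $\Psi$ is false. Player 0 maintains values of the existential variables. He computes the universal values from those of higher variables by a falsifying strategy, so that all terms are false. When $D_j$ is entered from $w'$, he answers a false literal of $D_j$, and flips its variable if it is existential. Otherwise he moves to $u_j$. Player 1 is told to stay in each loop, and moves arbitrarily at literals. Every guard on an outcome wins it.

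Let player 1 deviate. With finitely many answers, the play ends in a single loop, and he loses. Otherwise the values above the top variable stabilize. If the top variable is existential, both its literals recur. If it is universal, only one does. The recurring literals do not form a good set, and $L_3$ recurs, so he loses again. Thus (G3) applies.

Suppose $\Psi$ is true, and that the required $b$-SPE exists. Outside $\top$, no two guards win together. By (G1), the outcomes from $w$, $u_j$ and $z$ stay in their loops, since leaving a loop leads to a vertex of another guard.

Player 1 maintains values of the universal variables. He computes the existential values from those of higher variables by a satisfying strategy. From $w'$ he moves to a true term $D_j$.

- If player 0 moves to $u_j$, player 1 waits for a full turn of $L_2$ and returns to $w$.
- If player 0 answers on $x_s$, player 1 flips $x_s$ if it is universal. He descends to $z$, using all positive literals and all negative literals alternately on successive answers on $x_s$. He then moves from $z'$ to $u_1$, waits for a full turn of $L_2$, and returns to $w$.

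With finitely many answers, $\mathrm{Inf}=L_1\cup L_2$. Otherwise all three loops recur, as do all literals below the top variable. If the top variable is universal, its answers alternate. If it is existential, its value stabilizes, so exactly one of its literals recurs. Player 1 wins in every case, with at most $m+3$ deviations between returns to $w$. By (G2), this is a contradiction.

The required $b$-SPE thus exists exactly when $\Psi$ is false. This proves PSPACE-hardness and completes the proof of Theorem 15. ∎

## 5 Conclusion and future work

In finite games with ω-regular Boolean objectives, the equilibrium payoffs under a deviation budget are determined by its rate and, at rational rates, by one of three signs. Each of these distinctions matters in some game. For the nine classical objectives and rational rates, the only distinction that affects the complexity of the constraint problem is whether the budget tends to infinity.

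Our proofs use both the finiteness of the graph and the Boolean nature of the payoffs. Mean-payoff games are a natural next case. They always have weak SPEs but may have no SPE [7, 2], so the budget affects the existence of equilibria as well as their payoffs.
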